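# The Non-monotone Submodular Secretary Problem: Ratio 0.394 for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the submodular secretary problem, $n$ applicants arrive in uniformly random order, and at most $k$ of them are hired, each irrevocably on arrival. The goal is to maximize a non-negative submodular function of the hired set. For functions that need not be monotone, Bateni, Hajiaghayi, and Zadimoghaddam obtained a $1/(8e^2)$ fraction of the optimum in expectation. The best published guarantee we know for large $k$ is $1/e+3.5\cdot10^{-6}\approx0.3679$. We obtain $0.394$ for every $k$ above a large absolute constant, uniformly in $n$, with at most $3n+1$ value queries in expectation. This is within $0.007$ of the ratio $0.401$ known for the offline problem in polynomial time. We do not improve the known bounds for small $k$ or for monotone functions.

## 1 Introduction

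A seller who meets buyers one at a time, or an employer who assembles a team, must often answer each candidate before seeing the next. The *secretary problem* is the basic model of such decisions. When the candidates come in random order and only one can be chosen, the best can be found with probability $1/e$, and this is asymptotically optimal [7]. When $k$ can be chosen and their values add up, a $1-O(1/\sqrt k)$ fraction of the optimum is attainable [16].

Values rarely add up, since the members of a team may duplicate or even obstruct one another. Let $U$ be a set of $n$ applicants, let $f:2^U\to\mathbb R_{\ge0}$, and write $f(e\mid X)=f(X\cup\{e\})-f(X)$. The function is *submodular* if $f(e\mid X)\ge f(e\mid X')$ whenever $X\subseteq X'$ and $e\notin X'$. It is *monotone* if no marginal value is negative.

In the *submodular secretary problem* [2, 13], the algorithm knows $n$ and $k$ and sees the applicants in uniformly random order. It may query $f$ on sets of applicants who have arrived, and it must hire or reject each one immediately. At most $k$ may be hired. The algorithm has *competitive ratio* $\rho$ if the expected value of the hired set is always at least $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}=\max_{|X|\le k}f(X)$.

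In this convention, the main theorem of Bateni, Hajiaghayi, and Zadimoghaddam [2] gives ratio $(1-1/e)/7$ for monotone functions and $1/(8e^2)\approx0.017$ in general. The first bound was improved in [10, 15], and Fujii [12] raised the second to about $0.107$.

The work closest to ours is that of Abdi, Banihashem, Hajiaghayi, Kintali, and Mittal [1]. For monotone functions, they show that the best ratio valid for all $k$ is $1/e$, and that the best ratio tends to $1-1/e$ as $k$ grows. For general functions they obtain $0.32337$ for every $k$. For large $k$ they obtain $1/e-o(1)$ with linearly many queries and $1/e+3.5\cdot10^{-6}$ with polynomially many, and they prove an upper bound of $0.497053$.

**Background on submodular maximization.** The non-monotone problem is difficult even offline. The measured continuous greedy algorithm has ratio $1/e-o(1)$ [11]. Buchbinder and Feldman obtained $0.385$ [3] and later $0.401$ [4]. Under a cardinality constraint, polynomially many queries cannot give more than $0.478$ [19].

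Without any constraint, one can scan the elements in random order and keep those whose marginal value with respect to the *entire* preceding prefix is positive. This rule appears in [14]. It was recently shown, under the name SignSweep, to have ratio $\sqrt2-1$ [20].

**Our results and techniques.** We prove the following.

**Theorem 1.** *There is an absolute constant $k_0$ such that, for all $n\ge k\ge k_0$, the submodular secretary problem with a non-negative, not necessarily monotone function has a randomized algorithm with competitive ratio at least*
$$0.3941-O(k^{-1/4})\ \ge\ 0.394 .$$
*The algorithm never hires more than $k$ applicants, and it makes at most $3n+1$ value queries in expectation.*

The constant $k_0$ that our proof gives is large, and we have not tried to reduce it.

Theorem 1 is proved in Section 2. We would like to run SignSweep, but can afford to do so only on $O(k)$ applicants. A first phase therefore compares each marginal value with a price and randomly *hires*, *reserves*, or *defers* the applicant. A second phase runs SignSweep on part of the reserved set. A third phase offers a new price to everyone who is left.

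The main new ingredient is the choice of the three probabilities in the first phase. They serve three purposes:

- The value of the early hires pays both for their own positions and for those that reserved applicants will occupy.
- Deferring an optimal applicant costs at most the current price in expectation, so the early hires also pay for all such mistakes.
- An applicant who may be hired early is also likely to be deferred. If this applicant would damage the optimal set, its absence from the second phase repays almost all the expected damage from hiring it.

Several tools come from earlier work. The exponential price, and the device of testing an arrival against past states at private random times, are from [1]. Our third phase is essentially the AttenuatedPricing algorithm of [1], started from a non-empty set. The rule of the second phase is that of [14, 20], and the two inequalities by which we analyze it are of the kind used for local search [5, 8]. Controlling non-monotonicity through disjoint sets or random discarding goes back at least to [2, 13] and [9].

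The proofs of three elementary lemmas are in the appendix.

## 2 The submodular secretary problem

### 2.1 Algorithms

Throughout, $k$ is sufficiently large and all implied constants are absolute. Set
$$\varepsilon=k^{-1/4},\qquad \eta=k^{-3/4},\qquad s=0.23,\qquad T=0.42,\qquad z=0.35 .$$
Note that $s+T+z=1$.

We begin by rejecting the first $\mathrm{Bin}(n,\varepsilon)$ applicants. They form a sample $U_0$ that contains each applicant independently with probability $\varepsilon$. Let $U'=U\setminus U_0$, and let $v$ be the maximum of $0$ and the values $f(e\mid\emptyset)$ for $e\in U_0$. Then $v\le\mathrm{OPT}$.

A *price of pace $c$* is a function $\theta$ of time that starts at $v/k$ and decays according to $\theta'=-\eta ck\,\theta$. A *charge of weight $\kappa$* multiplies it by $1+\eta\kappa$. At the time of a charge, $\theta$ denotes the value before the jump.

An applicant with marginal value $w$ who faces price $\theta$ receives a random *verdict*: hire with probability $x$, reserve with probability $h$, and defer with probability $d$. If $w\le\theta$, then $d=1$ and $x=h=0$. Otherwise,
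$$\kappa=\min\Big\{\frac w\theta,\frac1\varepsilon\Big\},\qquad d=\frac\theta w,\qquad x=\frac{(1-d)\,T}{\kappa-1+T},\qquad h=\frac{(1-d)(\kappa-1)}{\kappa-1+T},$$
where $\kappa=1/\varepsilon$ if $\theta=0$. Taking $\kappa=1$ when $w\le\theta$, we always have
$$dw\le\theta\qquad\text{and}\qquad x(\kappa-1)=Th. \tag{1}$$
We also have $x\le s$, by Lemma 10 below.

Both of our algorithms maintain a set $Z$, initially empty. To *record* $e$ means to hire $e$ if $f(e\mid Z)>0$, and then to add $e$ to $Z$ whether or not it was hired. Algorithm 1 is the process that we analyze. It is not online, since it may consider an applicant several times.

**Algorithm 1: Reference Process**

> Each $e\in U'$ has a *seed*. It consists of uniform times $a_e,t_e\in[0,1]$, a coin for the verdict, and a Poisson clock of rate one on $[0,z]$. All of these are independent.
>
> **Phase 1.** Run a price of pace $0.648$ on $[0,1]$. At time $a_e$, draw the verdict of $e$ from $w=f(e\mid Z)$ and the current price. If the verdict is to hire, record $e$ and make a charge of weight $\kappa$. Let $J$, $C$, $D$ be the sets of hired, reserved, and deferred applicants.
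>
> **Phase 2.** Record every $e\in C$ with $t_e\le T$, at time $t_e$.
>
> **Phase 3.** Run a new price of pace $1$ on $[0,z]$. Whenever the clock of some $e\notin Z$ rings and $f(e\mid Z)>\theta$, record $e$ and make a charge of weight $1$.

We place the phases on a common time axis $[0,1]$. Time $a$ of Phase 1 becomes $sa$, time $t$ of Phase 2 becomes $s+t$, and time $u$ of Phase 3 becomes $s+T+u$. The *history* is the list of recorded applicants together with their times. It determines all past values of $Z$ and of the prices.

To *replay* an unrecorded applicant $e$ is to draw a fresh seed for $e$ and determine what Algorithm 1 would have done with it, had $Z$ and the prices followed the stored history. A replay does not alter the history.

**Algorithm 2: Online Algorithm**

> Reject the sample and compute $v$. Draw $|U'|$ independent uniform numbers in $[0,1]$, and assign them in increasing order to the remaining arrivals. When $e$ arrives at time $t$, do the following.
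>
> 1. If $t\le s$, compute $x$ from $f(e\mid Z)$ and the current price. Record $e$ with probability $x/s$.
> 2. If $s<t\le s+T$, replay $e$ through Phase 1. Record $e$ if its verdict is to reserve.
> 3. If $t>s+T$, replay $e$ up to time $t$. Record $e$ if the replay has not recorded it and $f(e\mid Z)$ exceeds the current price.
>
> Update the prices as in Algorithm 1. Stop as soon as $|Z|=k$.

As in [10], the times assigned to the members of $U'$ are independent and uniform. Algorithm 2 queries only sets of applicants who have arrived, and it hires at most $k$ of them.

We store the value of every past set $Z$. An arrival then needs at most one query for its current marginal value, one for its replayed verdict, and one for each replayed ring of its clock. There are at most $z<1$ such rings in expectation. Including $f(\emptyset)$, the expected number of queries is at most $3n+1$.

### 2.2 Analysis

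Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. We use two standard facts about non-negative submodular functions. The first is a variant of [2, Lemma 11].

**Lemma 2.** *If $Q$ is disjoint from $X\cup X'$, then*
$$\sum_{e\in Q}f(e\mid X)^-\le f(X)+f(X')-f(X\cap X').$$
*In particular, the sum is at most $f(X')$ when $X\subseteq X'$.*

**Lemma 3** (Lovász [18])**.** *Fix a set $X$. Let $R$ be a random subset of $U\setminus X$ with $\Pr[e\in R]=p_e$ and arbitrary correlations. Then*
$$\mathbf E f(X\cup R)\ge\int_0^1 f\big(X\cup\{e:p_e>\lambda\}\big)\,d\lambda .$$

Call an applicant $e$ *large* if $f(e\mid\emptyset)>v$. Call the sample *good* if at most $\sqrt k$ applicants are large. A sample that is not good misses the $\lceil\sqrt k\rceil$ applicants of highest singleton value. This has probability at most $(1-\varepsilon)^{\sqrt k}\le e^{-1/\varepsilon}$.

Until the proof of Theorem 1, we condition on a good sample. We fix an optimal set $O^*$ and put $O=O^*\setminus U_0$. Let $S$ be the set hired by Algorithm 1.

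#### 2.2.1 Simulation and budget

We first show that it suffices to bound $\mathbf E f(S)$.

**Lemma 4.** *If the stopping rule is removed from Algorithm 2, the two algorithms produce histories with the same distribution.*

*Proof.* Fix a history $H$ and an applicant $e$ not recorded in it. Let $\pi_e(t\mid H)$ be the density of the time at which a replay against $H$ first records $e$. It has total mass at most one, and it depends only on the part of $H$ before $t$. There are three cases.

- In Phase 1 the density is $x/s$, because $sa_e$ has density $1/s$.
- In Phase 2 it is the probability of being reserved, because $t_e$ has density one.
- In Phase 3 it is the probability of not having been recorded earlier, times the indicator that $e$ beats the price. This is because the clock rings at rate one independently of its past.

In each case, $\pi_e(t\mid H)$ equals the probability that Algorithm 2 records $e$ if $e$ arrives at time $t$. Arrival times are uniform. Hence $\pi_e$ is also the density of the time at which Algorithm 2 would record $e$ against $H$.

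In either algorithm, an unrecorded applicant has no effect on $Z$ or the prices. Condition on the history up to a record at time $t$, or take $t=0$. The private random variables of the unrecorded applicants remain independent, each conditioned only on not yet having caused a record. The next record is therefore the earliest of independent times with densities
$$\frac{\pi_e(t'\mid H)}{1-\int_0^t\pi_e(r\mid H)\,dr},\qquad t'>t,$$
where $H$ is continued without further records. These densities agree for the two algorithms. Induction on the number of records finishes the proof. ∎

The next lemma applies to Phase 1 with $(c,\tau)=(0.648,1)$ and to Phase 3 with $(c,\tau)=(1,z)$. Time is measured within the phase.

**Lemma 5.** *Consider a phase with a price of pace $c$ on $[0,\tau]$, and let $\Gamma$ be the increase of $f(Z)$ during it. On every execution:*

1. *the total weight of the charges is at most $c\tau k+O(k^{3/4}\log k)$, and $\Gamma\le\mathrm{OPT}$;*
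2. *$ck\int_0^\tau\theta\le\Gamma+\varepsilon v$;*
3. *the total variation of $\theta$ is at most $v/k+2\eta\Gamma$.*

*Proof.* Only large applicants can be charged at a price of at least $v$. Consider the last charge made at a price below $v$, if there is one. The charges before it satisfy
$$\sum\ln(1+\eta\kappa)\le\eta c\tau k+\ln k .$$
Since $\eta\kappa\le\varepsilon^2$, their total weight is at most $(1+\varepsilon^2)(c\tau k+k^{3/4}\ln k)$. There are at most $\sqrt k+1$ other charges, each of weight at most $k^{1/4}$. This proves the bound on the weight. Weights are at least one, so the set $L$ recorded in the phase has at most $k$ members. Thus $\Gamma\le f(L)\le\mathrm{OPT}$.

A charge raises the price by $\eta\kappa\theta$, which is at most $\eta$ times the marginal value of the applicant. The upward jumps therefore total at most $\eta\Gamma$. The price stays non-negative, so its total decay $\eta ck\int\theta$ is at most $v/k+\eta\Gamma$. Parts 2 and 3 follow, since $1/(\eta k)=\varepsilon$. ∎

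**Lemma 6.** *The expected value of the output of Algorithm 2 is at least $\mathbf E f(S)-O(\varepsilon)\,\mathrm{OPT}$.*

*Proof.* In Algorithm 1, let $P$ be the total weight charged in Phase 1, and let $M$ be the number of records in Phase 2. Put $\Xi=|J|+M-P$. Then $\Xi=\sum_e\xi_e$, where
$$\xi_e=\mathbf 1[e\in J]\,(1-\kappa_e)+\mathbf 1[e\in C,\ t_e\le T].$$
Fix the times $a_e$, and reveal the verdicts and the numbers $t_e$ in that order. By (1), $\xi_e$ has conditional mean zero. Its conditional second moment is
$$x_e(\kappa_e-1)^2+Th_e=x_e\kappa_e(\kappa_e-1)\le x_e\kappa_e/\varepsilon .$$
Hence $\mathbf E\,\Xi^2\le\mathbf E P/\varepsilon\le k^{5/4}$.

Since $0.648+z=0.998$, Lemma 5 shows that the final set $Z$ has size at most $0.999k+\Xi$. So $|Z|>k$ implies $\Xi>k/1000$. In that event, subadditivity gives
$$f(S)\le(2+\Xi/k)\,\mathrm{OPT}\le3\,(1000\,\Xi/k)^2\,\mathrm{OPT}.$$
The event $|Z|>k$ thus contributes $O(k^{-3/4})\,\mathrm{OPT}$ to $\mathbf E f(S)$. Outside this event the stopping rule changes nothing, and Lemma 4 applies. ∎

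#### 2.2.2 The last two phases

In this subsection we also condition on the outcome of Phase 1. Our bounds are in terms of five non-negative numbers:
$$G=f(J),\quad A=f\big(J\cup(O\cap C)\big),\quad W=f(J\cup O),\quad Y=f(J\cup C),\quad Y'=f(J\cup O\cup C).$$

Let $V$ be $f(J)$ plus the sum of $f(e\mid Z)^+$ over the records of Phase 2, each evaluated just before the record. Let $\Gamma_3$ be the increase of $f(Z)$ in Phase 3. The hired set is always contained in $Z$, so submodularity gives
$$f(S)\ge V+\Gamma_3. \tag{2}$$

Let $\varphi(y_1,y_2)$ be the expectation of $f(J\cup R)$, where $R$ independently contains each member of $C\cap O$ with probability $y_1$ and each member of $C\setminus O$ with probability $y_2$. This polynomial is concave in each variable, because its second derivatives are sums of expected second differences of $f$.

Let $Z_t=J\cup\{e\in C:t_e\le t\}$, and define
$$g(t)=\varphi(t,t)=\mathbf E f(Z_t),$$
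$$p(t)=\partial_1\varphi(t,t)=\sum_{e\in C\cap O}\mathbf E f(e\mid Z_t\setminus\{e\}),$$
$$q(t)=-\partial_2\varphi(t,t)=-\sum_{e\in C\setminus O}\mathbf E f(e\mid Z_t\setminus\{e\}).$$
Then $g'=p-q$. Concavity, used once in each variable, yields
$$g(t)+(1-t)\,p(t)\ \ge\ \varphi(1,t)\ \ge\ (1-t)A+tY, \tag{3}$$
$$g(t)+t\,q(t)\ \ge\ \varphi(t,0)\ \ge\ tA+(1-t)G. \tag{4}$$

We combine these inequalities with a weight chosen to cancel $g$. Put
$$t_0=0.195,\qquad \mu(t)=\frac{2t_0-t_0^2-t^2}{2t(1-t)},$$
$$\gamma=\int_{t_0}^T\mu\,\frac{1-t}{t}\,dt,\qquad \omega=\int_{t_0}^T(1-\mu)\,\frac t{1-t}\,dt .$$

**Lemma 7.** $\ \mathbf E V\ge\mu(T)\,g(T)+(T-t_0)A+\gamma G+\omega Y$.

*Proof.* Up to time $t_0$, replace each positive part by the marginal value itself. After time $t_0$, count only members of $O$. This gives $\mathbf E V\ge g(t_0)+\int_{t_0}^Tp$.

We have $\mu(t_0)=1$ and $0\le\mu\le1$ on $[t_0,T]$. Also $(t(1-t)\mu)'=-t$, which is equivalent to
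$$-\mu'=\frac{1-\mu}{1-t}+\frac\mu t. \tag{5}$$
By (3), (4), and (5),
$$p-(\mu g)'=(1-\mu)p+\mu q-\mu'g\ \ge\ A+\mu\,\frac{1-t}t\,G+(1-\mu)\,\frac t{1-t}\,Y .$$
Integrate over $[t_0,T]$. ∎

With $t_0=1-1/\sqrt2$ and $T=1/\sqrt2$, the same computation gives the known ratio $\sqrt2-1$ of SignSweep [20]. Here we need the additional terms in $G$, $Y$, and $g(T)$.

An applicant whose marginal value is negative after Phase 2 is never recorded in Phase 3. This limits the damage that Phase 3 can do. Define
$$N=\sum_{e\in U'\setminus(O\cup Z_T)}f(e\mid Z_T)^-,\qquad \alpha=ze^{-z},\qquad\beta=1-e^{-z}.$$

**Lemma 8.** *Conditioned also on the outcome of Phase 2,*
$$\mathbf E\,\Gamma_3\ge\alpha f(O\cup Z_T)+(\beta-\alpha)N-\beta f(Z_T)-3\varepsilon\,\mathrm{OPT}.$$

*Proof.* Let $Z(u)$ be the recorded set at time $u$ of Phase 3. An applicant outside $Z_T$ belongs to $Z(u)$ with probability at most $1-e^{-u}$. This probability is zero if the applicant contributes to $N$.

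Apply Lemma 3 with $X=O\cup Z_T$. The level sets with $\lambda\ge1-e^{-u}$ are empty. Every other level set avoids the contributors to $N$, so its union with $X$ has value at least $N$ by Lemma 2. Therefore
$$\mathbf E f(O\cup Z(u))\ge e^{-u}f(O\cup Z_T)+(1-e^{-u})N. \tag{6}$$

Let $y(u)=\mathbf E f(Z(u))$ and $m(u)=\mathbf E\,\theta(u)$. Let $r(u)$ be the expectation of $\theta(u)$ times the number of unrecorded applicants who beat the price. All clocks have rate one, so $m'=\eta(r-km)$ and
$$y'=r+\mathbf E\sum_{e\in U'\setminus Z(u)}\big(f(e\mid Z(u))-\theta(u)\big)^+ .$$
Restrict the sum to $O$, and use submodularity and $|O|\le k$. We get
$$y'\ \ge\ r-km+\mathbf E f(O\cup Z(u))-y\ =\ m'/\eta+\mathbf E f(O\cup Z(u))-y .$$
Multiply by $e^{u-z}$, substitute (6), and integrate over $[0,z]$:
$$y(z)-y(0)\ge\alpha f(O\cup Z_T)+(\beta-\alpha)N-\beta f(Z_T)+\frac1\eta\int_0^ze^{u-z}m'(u)\,du .$$
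Integration by parts shows that the last term is at least
$$-\frac1\eta\Big(\frac vk+\int_0^zm\Big)=-\varepsilon v-\varepsilon k\int_0^zm .$$
By Lemma 5, this is at least $-3\varepsilon\,\mathrm{OPT}$. ∎

**Lemma 9.** *Conditioned on the outcome of Phase 1,*
$$\mathbf E f(S)\ge0.2523\,A+0.1430\,W+0.4087\,G+0.0436\,Y+0.1035\,Y'-3\varepsilon\,\mathrm{OPT}.$$

*Proof.* Direct integration gives $\gamma$, and integrating (5) then gives $\omega$:
$$\gamma=\frac{T-t_0}2\Big(\frac{2-t_0}T-1\Big),\qquad \omega=1-\mu(T)-(T-t_0)-\gamma .$$
Put $\sigma=\mu(T)-\beta$. To within $10^{-6}$, the constants are as follows.

| $\mu(T)$ | $\gamma$ | $\omega$ | $\alpha$ | $\beta$ | $\sigma$ |
|---|---|---|---|---|---|
| 0.360376 | 0.370982 | 0.043642 | 0.246641 | 0.295312 | 0.065064 |

In particular, $0<\sigma T<0.028<(\beta-\alpha)(1-T)$.

Each $e\in C\setminus O$ lies outside $Z_T$ with probability $1-T$, independently of the others. Hence $\mathbf E N\ge(1-T)\,q(T)^+$. By (4),
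$$(\beta-\alpha)\,\mathbf E N\ \ge\ \sigma T\,q(T)\ \ge\ \sigma\big(TA+(1-T)G-g(T)\big).$$
Lemma 3 also gives $\mathbf E f(O\cup Z_T)\ge(1-T)W+TY'$.

Now add Lemmas 7 and 8 and use (2). The coefficient of $g(T)$ is $\mu(T)-\beta-\sigma=0$, and we are left with
$$\mathbf E f(S)\ge(T-t_0+\sigma T)A+\alpha(1-T)W+\big(\gamma+\sigma(1-T)\big)G+\omega Y+\alpha TY'-3\varepsilon\,\mathrm{OPT}.$$
Rounding the coefficients down proves the lemma. ∎

#### 2.2.3 The first phase

The values $A$ and $W$ may fall short of $f(O)$, because Phase 1 hires applicants who damage $O$ and defers members of $O$. We show that the terms in $Y$ and $Y'$ pay for nearly all of the first loss, and that the term in $G$ pays for the second.

For a verdict with probabilities $(x,h,d)$, put $\tilde x=x/(1-x)$ and $\tilde d=d/(1-x)$.

**Lemma 10.** *Every verdict satisfies $x\le s$ and*
$$0.3941\,\tilde x\le0.1035\,\tilde d+0.0436\min\{\tilde d,\,0.27\}+0.0012+\varepsilon .$$

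A subscript $e$ refers to the verdict of $e$ at time $a_e$. Let $B=U'\setminus(J\cup O)$, and define
$$\nu_e=f(e\mid J\cup O)^-\quad(e\in B),\qquad \mathcal H=\mathbf E\sum_{e\in B}\tilde x_e\nu_e .$$

**Lemma 11.** *We have*
$$\mathbf E W\ge f(O)-\mathcal H\qquad\text{and}\qquad \mathbf E A\ge f(O)-\mathcal H-\frac{\mathbf E G}{0.648}-O(\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Follow the sets $J\cup O$ and $J\cup(O\setminus D)$ as the verdicts are drawn. Both start at $O$, and their final values are $W$ and $A$. Let $J_e$ be the set hired before time $a_e$.

Hiring $e\notin O$ lowers the value of either set by at most $\nu^0_e=f(e\mid J_e\cup O)^-$. Both $\nu_e^0$ and $x_e$ are determined before the verdict, so
$$\mathbf E\big[\mathbf 1[e\in J]\,\nu_e^0\big]=\mathbf E[x_e\nu_e^0]=\mathbf E\big[\mathbf 1[e\notin J]\,\tilde x_e\nu_e^0\big].$$
For $e\in B$, submodularity gives $\nu_e^0\le\nu_e$. These losses therefore total at most $\mathcal H$ in expectation. This proves the first inequality.

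The only other change is the deferral of some $e\in O$, which lowers the value of the second set by at most $f(e\mid J_e)$. By (1), the expected total of these losses is at most $\mathbf E\sum_{e\in O}\theta(a_e)$.

The price depends on the times $a_e$, so we bound this sum separately on each execution. Let
$$\Delta=\sup_{a\in[0,1]}\Big|\,|\{e\in O:a_e<a\}|-a|O|\,\Big| .$$
Koksma's inequality [17, Chapter 2, Theorem 5.1] states that, for any function $\theta$ of bounded variation, $\sum_{e\in O}\theta(a_e)$ differs from $|O|\int_0^1\theta$ by at most $\Delta$ times the total variation of $\theta$. With Lemma 5, this gives
$$\sum_{e\in O}\theta(a_e)\le\frac{G+\varepsilon v}{0.648}+\Delta\Big(\frac1k+2\eta\Big)\mathrm{OPT}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [6] gives $\Pr[\Delta>y\sqrt k]=O(e^{-2y^2})$, so $\mathbf E\Delta=O(\sqrt k)$. Since $\eta\sqrt k=\varepsilon$, the second inequality follows. ∎

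The next lemma is the central step. It bounds the damage done by the hired applicants in terms of quantities that appear as gains in Lemma 9.

**Lemma 12.** *We have*
$$0.3941\,\mathcal H\le\mathbf E\Big[0.1035\,Y'+0.0436\big(Y+0.27\,(W-A)\big)+(0.0012+\varepsilon)W\Big].$$

*Proof.* Condition on all the times $a_e$ and on $J$. This determines the probabilities in every verdict, since only hires affect $Z$ and the price. Each $e\notin J$ is now deferred with probability $\tilde d_e$ and reserved otherwise, independently of the others.

Apply Lemma 2 with $X=J\cup O$. The choice $X'=X$ and $Q=B$ gives
$$\sum_{e\in B}\nu_e\le W. \tag{7}$$
The choice $X'=X\cup C$ and $Q=B\cap D$ gives, after taking expectations,
$$\sum_{e\in B}\tilde d_e\nu_e\le\mathbf E Y'. \tag{8}$$

Next, condition also on $O\cap C$. For $\lambda\in[0,1]$, let
$$X_\lambda=J\cup(O\cap C)\cup\{e\in B:\tilde d_e<\lambda\}.$$
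By Lemma 3, $\mathbf E Y\ge\int_0^1f(X_\lambda)\,d\lambda$. Since $f(X\cap X_\lambda)=A$, Lemma 2 gives
$$\sum_{e\in B:\ \tilde d_e\ge\lambda}\nu_e\le W-A+f(X_\lambda).$$
Integrate this over $\lambda\in[0,0.27]$, use $f(X_\lambda)\ge0$ for the remaining $\lambda$, and average over $O\cap C$. We obtain
$$\sum_{e\in B}\min\{\tilde d_e,0.27\}\,\nu_e\le\mathbf E\big[Y+0.27\,(W-A)\big]. \tag{9}$$

Finally, multiply the inequality of Lemma 10 by $\nu_e$ and sum over $B$. Apply (7), (8), and (9), and remove the conditioning. ∎

We can now put the three phases together.

*Proof of Theorem 1.* Take expectations in Lemma 9, and use Lemma 12 to eliminate $Y$ and $Y'$. Here $0.0436\cdot0.27=0.011772$, and $W\le f(J)+f(O)\le2\,\mathrm{OPT}$. Thus
$$\mathbf E f(S)\ge0.264072\,\mathbf E A+0.130028\,\mathbf E W+0.4087\,\mathbf E G+0.3941\,\mathcal H-O(\varepsilon)\,\mathrm{OPT}.$$
The first two coefficients add up to $0.3941$, so $\mathcal H$ cancels when we substitute Lemma 11:
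$$\mathbf E f(S)\ge0.3941\,f(O)+\Big(0.4087-\frac{0.264072}{0.648}\Big)\mathbf E G-O(\varepsilon)\,\mathrm{OPT}.$$
The coefficient of $\mathbf E G$ is positive, because $0.264072/0.648<0.4076$. By Lemma 6, Algorithm 2 has expected value at least $0.3941\,f(O)-O(\varepsilon)\,\mathrm{OPT}$ for every good sample.

It remains to average over the sample. Lemma 3 gives $\mathbf E f(O)\ge(1-\varepsilon)\,\mathrm{OPT}$. The sample fails to be good with probability at most $e^{-1/\varepsilon}$, and in that case we use only $f\ge0$ and $f(O)\le\mathrm{OPT}$. The competitive ratio is therefore at least $0.3941-O(k^{-1/4})$. Feasibility and the number of queries were checked in Section 2.1. ∎

## 3 Conclusions

Together with the upper bound of [1], Theorem 1 places the optimal ratio for non-negative submodular functions between $0.394$ and $0.497053$ for all sufficiently large $k$. It would be interesting to know whether an online algorithm with polynomially many queries can match the offline ratio $0.401$.

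Our prices need a large budget in order to adjust to the instance, so the argument says nothing about small $k$. The optimal ratio that holds for all $k$ simultaneously lies between $0.32337$ and $1/e$ [1], and we leave its value open.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal, *Optimal submodular secretary and beyond*, arXiv:2611.17292, 2026.

[2] M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam, *Submodular secretary problem and extensions*, Technical Report MIT-CSAIL-TR-2010-002, 2010.

[3] N. Buchbinder and M. Feldman, *Constrained submodular maximization via a nonsymmetric technique*, Math. Oper. Res., 44 (2019).

[4] N. Buchbinder and M. Feldman, *Constrained submodular maximization via new bounds for DR-submodular functions*, in STOC, 2024.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen, *Submodular function maximization via the multilinear relaxation and contention resolution schemes*, SIAM J. Comput., 43 (2014).

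[6] A. Dvoretzky, J. Kiefer, and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Statist., 27 (1956).

[7] E. B. Dynkin, *The optimum choice of the instant for stopping a Markov process*, Sov. Math. Dokl., 4 (1963).

[8] U. Feige, V. S. Mirrokni, and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput., 40 (2011).

[9] M. Feldman, C. Harshaw, and A. Karbasi, *Greed is good: near-optimal submodular maximization via greedy optimization*, in COLT, 2017.

[10] M. Feldman, J. Naor, and R. Schwartz, *Improved competitive ratios for submodular secretary problems*, in APPROX, 2011.

[11] M. Feldman, J. Naor, and R. Schwartz, *A unified continuous greedy algorithm for submodular maximization*, in FOCS, 2011.

[12] K. Fujii, *An improved algorithm for the submodular secretary problem with a cardinality constraint*, arXiv:1905.04941, 2019.

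[13] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar, *Constrained non-monotone submodular maximization: offline and secretary algorithms*, in WINE, 2010.

[14] R. Iyer, S. Jegelka, and J. Bilmes, *Fast semidifferential-based submodular function optimization*, in ICML, 2013.

[15] T. Kesselheim and A. Tönnis, *Submodular secretary problems: cardinality, matching, and linear constraints*, in APPROX, 2017.

[16] R. Kleinberg, *A multiple-choice secretary algorithm with applications to online auctions*, in SODA, 2005.

[17] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[18] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[19] B. Qi, *On maximizing sums of non-monotone submodular and linear functions*, in ISAAC, 2022.

[20] *Non-adaptive submodular function maximization*, preprint, arXiv:2612.43047.

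## A Omitted proofs

*Proof of Lemma 2.* Let $Q^-=\{e\in Q:f(e\mid X)<0\}$. By submodularity, the sum is at most $f(X)-f(X\cup Q^-)$. The sets $X\cup Q^-$ and $X'$ intersect in $X\cap X'$, and their union has non-negative value. Hence $f(X\cup Q^-)\ge f(X\cap X')-f(X')$. ∎

*Proof of Lemma 3.* Order $U\setminus X$ as $e_1,e_2,\dots$ by non-increasing $p_e$, and let $\delta_i=f(e_i\mid X\cup\{e_1,\dots,e_{i-1}\})$. Adding the members of $R$ in this order gives
$$f(X\cup R)\ge f(X)+\sum_{i:\,e_i\in R}\delta_i .$$
The right side has expectation $f(X)+\sum_ip_{e_i}\delta_i$. This equals the stated integral, because every level set is a prefix of the order. ∎

*Proof of Lemma 10.* If $w\le\theta$, then $x=0$ and both claims hold. If $\kappa=1/\varepsilon$, then $x\le T/(1/\varepsilon-1+T)\le\varepsilon\le s$. In that case $\tilde x\le2\varepsilon$, and both claims again hold.

In the remaining case, put $u=\kappa-1>0$. Then
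$$d=\frac1{u+1},\qquad x=\frac{Tu}{(u+1)(u+T)},\qquad \tilde x=\frac{Tu}{u^2+u+T},\qquad \tilde d=\frac{u+T}{u^2+u+T}.$$
Since $(u+1)(u+T)\ge(1+\sqrt T)^2u>2u$, we have $x<T/2<s$.

Depending on which term attains the minimum, the second claim follows from one of
$$0.3941\,\tilde x\le0.1471\,\tilde d+0.0012,\qquad 0.3941\,\tilde x\le0.1035\,\tilde d+0.0129 .$$
After clearing denominators, these become
$$0.0012\,u^2-0.017222\,u+0.062286\ge0,\qquad 0.0129\,u^2-0.049122\,u+0.048888\ge0 .$$
Both quadratics have negative discriminant, because
$$0.017222^2<0.000297<4\cdot0.0012\cdot0.062286,$$
$$0.049122^2<0.0025<4\cdot0.0129\cdot0.048888 .$$
Hence both inequalities hold for all $u$. ∎
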